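# On finding sphere packings by local descent from random points of small positive density

Claude

*Autonomous unpublished manuscript*

**Abstract** Birgin, Gardenghi, Martínez, and Santos (Optim Lett 14:815–838, 2020) applied third-order models with fourth-order regularization to an overlap penalty for packing $N$ equal spheres in a ball. They reached global minimizers, although their theory guarantees only stationarity. We prove that a variant of their method, with bounded steps and a regularization term based on relative displacements, converges to a global minimizer of the same function with high probability. The initial centers are independent and uniform, and their density is below a positive constant, which is very small but independent of $N$. At a fixed such density and for large $N$, the value $\epsilon$ is reached in $(\log N)^{O(1)}\log(N/\epsilon)$ iterations. The result also holds when the random spheres are added to any packing with a fixed clearance, and a similar one holds for a clipped gradient method applied to harmonic spheres. On the other hand, at every density below close packing, there are arbitrarily large instances in which the penalty has non-global local minimizers.

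**Keywords** Third-order models · Regularization · Sphere packing · Global minimization · Average-case complexity · Jamming

## 1 Introduction

In 2019, Birgin, Gardenghi, Martínez, and Santos [2] implemented the third-order member of the family of regularization methods of [3]. They compared methods by the function values attained, and their large-scale test was the problem behind the package Packmol [14]: placing $N$ spheres of radius $r$ in a ball of radius $R$ without overlaps. Choosing units with $2r=1$ and writing $\rho=R-r$, the function to be minimized is

$$f(x)=\sum_{i<j}\varphi(c_i-c_j)+\sum_i\psi(c_i),\qquad x=(c_1,\dots,c_N)\in\mathbb R^{3N},\tag{1}$$

where

$$\varphi(d)=(1-|d|^2)_+^4,\qquad \psi(c)=(|c|^2-\rho^2)_+^4.\tag{2}$$

With up to 10,000 spheres filling about 30% of the container, every run ended with $f<10^{-10}$ after at most 156 iterations. Worst-case theory does not explain this. Its bounds concern stationary points and are proportional to $f(x^0)$, which is of order $N$ for random centers. Later work on implementations [4], and on attaining the third-order rate with second derivatives [10], does not address global optimality either.

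The same phenomenon is basic to the physics of jamming. O'Hern, Silbert, Liu, and Nagel [15] minimized repulsive energies from random centers and observed that the energy vanishes below a threshold density. The standard example, here with a wall, is (1) with the harmonic terms

$$\varphi(d)=(1-|d|)_+^2,\qquad \psi(c)=(|c|-\rho)_+^2.\tag{3}$$

This unjammed phase has been studied by simulation and by mean-field theory [13]. The closest rigorous result we know is that of Baryshnikov, Bubenik, and Kahle [1]. It excludes mechanically balanced configurations in a box when the $N$ diameters add up to less than the shortest side, which forces the density to vanish as $N$ grows. Jammed configurations of arbitrarily low density are constructed in [11] for disks, in the local sense, and in [6] for unequal spheres. Sampling algorithms produce packings at positive density [9,12], but they do so by deleting and reinserting spheres. We know of no earlier proof that a descent method for such a finite-range penalty reaches zero from random centers at a density independent of $N$.

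The present paper gives such a proof. It applies to a class of descent methods that includes a third-order method for (2) and a clipped gradient method for (3). The initial point consists of uniformly random centers of sufficiently small density, added to an arbitrary, possibly empty, packing with a fixed clearance. The admissible density of the random centers is extremely small, and the exponent of $\log N$ in the complexity bound is very large. We do not cover fully random starts at density 0.3, the algorithms of [2] without modification, or unclipped gradient descent.

The difficulty is that, at any positive density, large instances contain arbitrarily large clumps. An expanding clump hits other spheres, these hit others, and relaxation slows down as the disturbance grows. We show that a cluster of diameter $D$ and bounded energy loses a fraction at least of order $D^{-14/15}$ of its energy per iteration, while disturbances travel at bounded speed. Since $14/15<1$, the decay wins. A multiscale argument turns this comparison into a proof. The division of a random set into sparse levels is an idea of Gács [8], see also [7], and renormalization was used in [16] to establish absorbing phases of lattice particle systems. The dilations and plane cuts used below correspond to the classical virial identity and to force balance across a plane.

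The algorithm is stated in Sect. 2 and analyzed in Sect. 3. Section 4 treats the gradient method. Section 5 exhibits non-global local minimizers, and Sect. 6 contains conclusions.

**Notation** $|\cdot|$ is the Euclidean norm in $\mathbb R^3$, $B(y,r)$ is a closed ball, $\Omega=B(0,\rho)$, $y_+=\max\{0,y\}$, and $\#I$ is the cardinality of $I$. We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends at most on the parameters of the algorithm.

## 2 Model algorithm

Fix a step bound $\Delta\in(0,1/4]$. Two spheres are *neighbors* at $x$ if $|c_i-c_j|\le1+2\Delta$. For $I\subset\{1,\dots,N\}$, the *clusters of $I$* are the connected components of the neighbor graph on $I$. When $I$ is not mentioned, it is the set of all spheres. The *energy* $f_I$ is the sum of the terms of (1) that involve only spheres in $I$. Spheres that are not neighbors cannot overlap after moving at most $\Delta$ each. Therefore,

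$$f_I(x+s)=\sum_{C\text{ cluster of }I\text{ at }x}f_C(x+s)\qquad\text{if }|s_i|\le\Delta\text{ for all }i\in I.\tag{4}$$

For a cluster $C$, let $D_C$ be one plus the diameter of its set of centers. Note that $D_C\le2\,\#C$.

In the rest of this section, $f$ is given by (1)–(2). The function $\varphi$ has a Lipschitz continuous third derivative. Hence there is an absolute constant $\xi>0$ such that $\varphi(d+v)$ differs from its third-order Taylor polynomial at $d$ by at most $\xi|v|^4$. Let $T_3(x,s)$ be the third-order Taylor polynomial of the first sum in (1). We define a norm and a regularized model by

$$\|s\|_x^4=\sum_{\{i,j\}\text{ neighbors}}|s_i-s_j|^4+\sum_{C\text{ cluster}}\frac1{(\#C)^4}\sum_{i\in C}|s_i|^4,$$

$$m(x,s)=T_3(x,s)+\sum_i\psi(c_i+s_i)+\sigma\|s\|_x^4 .$$

In [2], the $\ell_4$-norm was chosen to keep the model Hessian sparse. Our norm does so as well. Regularizing each element of a partially separable function in its own variables follows Chen, Toint, and Wang [5]. The convex, separable wall term is kept exact.

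Both $m$ and $\|s\|_x^4$ are sums over the clusters, with terms that we denote by $m_C$ and $\|s\|_C^4$. If $\sigma\ge2\xi$ and $|s_i|\le\Delta$ for all $i\in C$, then

$$f_C(x+s)+\xi\|s\|_C^4\le m_C(x,s)\le f_C(x+s)+2\sigma\|s\|_C^4.\tag{5}$$

The model need not be minimized globally. Four line segments play the role that the Cauchy point plays in trust-region methods. Call a pair *deep* if $|c_i-c_j|<1/2$, and *shallow* if $1/2\le|c_i-c_j|<1$. In a cluster $C$, pick any $o\in C$ and let $\nu=-c_o/|c_o|$, or any unit vector if $c_o=0$. Define four vector fields on $C$:

- $v^0_i=0$.
- $v^1_i=(c_i-c_o)/D_C$.
- Let $(k,l)$ be a closest shallow pair and $e=(c_k-c_l)/|c_k-c_l|$. Set $v_i^2=e$ if $e\cdot c_i\ge e\cdot c_k$, and $v_i^2=0$ otherwise.
- Let $k$ maximize $\nu\cdot c_k$ among the spheres that belong to a deep pair. Set $v^3_k=\nu$, and $v_i^3=0$ for $i\ne k$.

If the required pair does not exist, the field is zero. The *reference steps* for $C$ are

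$$s_i=\tau\,(v_i^q+2\nu)\quad(i\in C),\qquad q\in\{0,1,2,3\},\quad 0\le\tau\le\Delta/3 .$$

**Algorithm 2.1: Third-order regularization with bounded steps**

**Input.** $x^0\in\mathbb R^{3N}$, $\Delta\in(0,1/4]$, $\sigma\ge2\xi$, and $\theta\in(0,1]$. Set $t\leftarrow0$.

**Step 1.** Find the clusters at $x^t$.

**Step 2.** For each cluster $C$, compute $(s_i)_{i\in C}$ with $|s_i|\le\Delta$ and

$$m_C(x^t,0)-m_C(x^t,s)\ge\theta\max_{s'\text{ reference step}}\big[m_C(x^t,0)-m_C(x^t,s')\big].\tag{6}$$

**Step 3.** Set $x^{t+1}=x^t+s$ and $t\leftarrow t+1$, and go to Step 1.

Condition (6) holds for a global minimizer of the subproblem. It also holds for the output of any feasible descent solver started at the best reference step. No parameter depends on $N$, on $\rho$, or on the required accuracy.

## 3 Well-definiteness and complexity results

We first isolate the properties of a step that the analysis uses. Except in Lemmas 2 and 3 and Theorem 2, $f$ may be given by either (2) or (3).

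Fix $\kappa\in(0,1]$. Let $C$ be a cluster of some set of spheres at $x$, and write $E=f_C(x)$ and $D=D_C$. A step $(s_i)_{i\in C}$ is *admissible at time $t$* if

$$f_C(x+s)\le E,\qquad |s_i|\le\min\big\{\Delta,\ \kappa^{-1}(\#C)(t+1)^2E^{1/4}\big\}\quad(i\in C),\tag{7}$$

and, in case $D\le\rho/100$,

$$E-f_C(x+s)\ \ge\ \kappa\,\frac{E}{(1+E)^4}\,D^{-14/15}\min\Big\{1,\frac{t+1}{D}\Big\}^4.\tag{8}$$

The factors that depend on $t$ are needed only in Sect. 4.

**Assumption A1** For all $t\ge0$, the restriction of $x^{t+1}-x^t$ to each cluster at $x^t$ is admissible at time $t$.

**Assumption A2** The point $x^0$ consists of *background* centers and *seeds*. The background is a deterministic, possibly empty, subset of $\Omega$ with mutual distances greater than $1+3\Delta$. The seeds are $n$ independent uniform points of $\Omega$.

The algorithms do not know which spheres are seeds, and all spheres are free to move.

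### 3.1 Decrease within a cluster

**Lemma 1** *Let $D\ge1$, and let $C$ be a set of spheres whose centers have diameter at most $D$. Let $P$ be the sum of the pair terms of $f_C(x)$, and let $\Gamma=1+P$.*

*(i) The number of spheres and of neighbor pairs in $C$ is $\lesssim D^3\Gamma$. The number of neighbor pairs in $C$ with exactly one center in a given half-space is $\lesssim D^2\Gamma$. Each sphere of $C$ has $\lesssim\Gamma$ neighbors in $C$.*

*(ii) Suppose that $D\le\rho/100$, that $o,i\in C$, and that $|c_i|\ge\rho-1$. Then, with $\nu=-c_o/|c_o|$, we have $c_i\cdot(v+2\nu)\le-0.8|c_i|$ whenever $|v|\le1$.*

*Proof* Partition space into cubes of side $1/4$, and let $n_Q$ be the number of centers of $C$ in the cube $Q$. Two centers in the same cube contribute at least $1/4$ to $P$, so $\sum_Qn_Q(n_Q-1)\le8P$. Since $n_Q^2\le1+2n_Q(n_Q-1)$, every family $\mathcal Q$ of cubes satisfies $\sum_{Q\in\mathcal Q}n_Q^2\le\#\mathcal Q+16P$.

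Neighbors lie in cubes at bounded distance, and $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$. Hence the number of centers and of neighbor pairs covered by $\mathcal Q$ is $\lesssim\#\mathcal Q+P$. In the three cases of (i), the centers involved are covered by $\lesssim D^3$, $\lesssim D^2$, and $\lesssim1$ cubes, respectively.

For (ii), observe that $-\nu\cdot c_i\ge|c_o|-D\ge|c_i|-2D\ge0.9|c_i|$. □

The next lemma provides the exponent smaller than one.

**Lemma 2** *Let $f$ be given by (1)–(2), and let $C$ be a cluster with $D=D_C\le\rho/100$ and $E=f_C(x)$. Then the largest value $G$ of $m_C(x,0)-m_C(x,s)$ over the reference steps satisfies*

$$G\gtrsim E(1+E)^{-4}D^{-14/15}.$$

*Proof* Write $E=P+W$, where $P$ collects the pair terms and $W$ the wall terms, and let $\Gamma=1+P$. By (5), every reference step gives

$$G\ge f_C(x)-f_C(x+s)-2\sigma\|s\|_C^4.$$

The second sum in $\|s\|_C^4$ is at most $81\tau^4(\#C)^{-3}\lesssim\tau^4/D$. So Lemma 1(i) yields

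$$\|s\|_C^4\ \lesssim\ \tau^4,\quad \Gamma\tau^4/D,\quad \Gamma D^2\tau^4,\quad \Gamma\tau^4\qquad\text{for }q=0,1,2,3,\text{ respectively.}\tag{9}$$

Each term of $f_C$ is the fourth power of a nonnegative *residual*. We shall use

$$y^4-(y-z)_+^4\ge y^3\min\{y,z\}\ge\frac z{\bar y}\,y^4\qquad(0\le y,z\le\bar y,\ \bar y>0).\tag{10}$$

Below, $b\in(0,\Delta/3]$ is a sufficiently small constant that depends only on $\Delta$ and $\sigma$.

*Wall terms.* Under any reference step, a center with $|c_i|<\rho-1$ stays in $\Omega$. For the other centers, Lemma 1(ii) gives

$$|c_i+s_i|^2\le|c_i|^2-1.6\tau|c_i|+9\tau^2\le|c_i|^2-\tau.$$

Thus no reference step increases a wall term. If $W>0$, take $q=0$ and $\tau=b\min\{1,W\}^{1/4}$. The pair terms do not change. By (10) with $\bar y=W^{1/4}$, the energy drops by at least $b\min\{1,W\}$, whereas $\|s\|_C^4\lesssim b^4\min\{1,W\}$. Hence

$$G\gtrsim\min\{1,W\}.\tag{11}$$

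*Cutting by a plane.* Let $\delta$ be the largest residual of a shallow pair, with $\delta=0$ if there is none. If $\delta>0$, take $q=2$ and $\tau=b\delta(\Gamma D^2)^{-1/3}$. No distance decreases, and the squared distance of the selected pair grows by at least $\tau$. The energy therefore drops by at least $\delta^3\tau$, whereas $\|s\|_C^4\lesssim b^3\delta^3\tau$. Hence

$$G\gtrsim\delta^4\,\Gamma^{-1/3}D^{-2/3}.\tag{12}$$

We now show that

$$G\gtrsim p\,\Gamma^{-7/3}D^{-14/15},\qquad p=\min\{1,P\}.\tag{13}$$

We may assume that $p>0$.

*Case 1: there is no deep pair.* Let $\bar y=p^{1/4}D^{-1/15}$. If $\delta\ge\bar y$, then (12) implies (13). Otherwise, all pair residuals are at most $\bar y$, and we take $q=1$ and $\tau=bp^{1/4}\Gamma^{-1/3}$. All distances are multiplied by $1+\tau/D$, so the squared distance of each overlapping pair grows by at least $z=\tau/(2D)\le\bar y$. By (10), the energy drops by at least

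$$\frac z{\bar y}P\ge\frac b2\,p\,\Gamma^{-1/3}D^{-14/15}.$$

By (9), $\|s\|_C^4\lesssim b^4p\,\Gamma^{-1/3}D^{-1}$, and (13) follows.

*Case 2: there is a deep pair.* Let $\tau=b\Gamma^{-1/2}$. If $\delta\ge\tau$, then (12) implies (13). Otherwise take $q=3$, which moves sphere $k$ by $\tau\nu$ relative to the others.

Every $j$ that forms a deep pair with $k$ satisfies $\nu\cdot(c_k-c_j)\ge0$. The squared distance of this pair grows by at least $\tau^2$, so its term drops by at least $(3/4)^3\tau^2$. There is at least one such $j$. For every other neighbor of $k$, the new residual is at most $\delta+3\tau\le4\tau$. The increase of these terms and $\|s\|_C^4$ are both $\lesssim\Gamma\tau^4=b^2\tau^2$. Hence $G\gtrsim\Gamma^{-1}$, which implies (13).

Together, (11) and (13) give $G\gtrsim\min\{1,E\}(1+E)^{-7/3}D^{-14/15}$. The result follows because $\min\{1,E\}\ge E/(1+E)$. □

The order of the regularization enters in Case 1. A dilation of strain $1/D$ affects on the order of $D^3$ pairs. Its fourth-order regularization cost is of order $1/D$, whereas a cubic term would cost a constant.

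**Lemma 3** *Let $f$ be given by (1)–(2). Algorithm 2.1 is well defined, and it satisfies Assumption A1 with $\kappa$ depending only on $\Delta$, $\sigma$, and $\theta$.*

*Proof* The reference steps form a compact set, contain zero, and satisfy $|s_i|\le\Delta$. The best of them satisfies (6), and any step satisfying (6) has $m_C(x,s)\le E$. By (5), $f_C(x+s)\le E$ and $\xi|s_i|^4(\#C)^{-4}\le E$, which gives (7). Also by (5), $E-f_C(x+s)\ge\theta G$, so (8) follows from Lemma 2. □

### 3.2 Confinement of the disturbances

Let $K=2500$, and let $L_0$ be a sufficiently large integer, depending only on $\Delta$ and $\kappa$. Define

$$L_{j+1}=L_j^K,\qquad\Lambda_j=L_j^{2410}.$$

We identify each seed with its initial center. Let $Y_0$ be the set of seeds, and define

$$Y_{j+1}=\{y\in Y_j:\ \#(Y_j\cap B(y,L_{j+1}))>L_j^5\},\qquad X_j=Y_j\setminus Y_{j+1}.$$

By construction,

$$\text{a set of diameter at most }L_{j+1}\text{ contains at most }L_j^5\text{ points of }X_j.\tag{14}$$

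A *zone of level $l$* is a ball $B(y,\Lambda_l)$ with $y\in X_l$, and $B(y,2\Lambda_l)$ is the corresponding *doubled zone*. A disturbance may cross a zone in one iteration, so we measure distances as if crossing zones were free. Let $d_j(z,z')$ be the infimum, over polygonal paths from $z$ to $z'$, of the length lying outside all doubled zones of level less than $j$. This is a pseudometric bounded by the Euclidean distance.

**Lemma 4** *For all $j\ge0$ and $z,z'\in\mathbb R^3$, we have $|z-z'|\le2d_j(z,z')+L_j$.*

*Proof* Let $\omega_0=1$ and $\omega_{j+1}=\omega_j-1/L_j$, so that $\omega_j\ge1/2$. It suffices to prove $d_j(z,z')\ge\omega_j|z-z'|-L_j/2$. This is clear for $j=0$. Assume it for $j$, and put $\ell=L_{j+1}/4$.

Consider first a path contained in a ball of radius $\ell$, with endpoints at distance $\ell$. By (14), it meets at most $L_j^5$ doubled zones of level $j$. Follow the path and, on meeting a new one of these balls, skip to the last point of the path in that ball. There are at most $L_j^5$ skips, each between points at distance at most $4\Lambda_j$. The remaining subpaths, at most $L_j^5+1$ of them, avoid these balls except at their endpoints. By the induction hypothesis, their length outside the doubled zones of level at most $j$ is at least

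$$\omega_j\ell-4L_j^5\Lambda_j-(L_j^5+1)L_j/2\ \ge\ \omega_{j+1}\ell .$$

Now cut an arbitrary path from $z$ to $z'$ each time its distance from the previous cut point, initially $z$, reaches $\ell$. This produces at least $|z-z'|/\ell-1$ pieces of the kind just considered. Thus $d_{j+1}(z,z')\ge\omega_{j+1}|z-z'|-\ell$. □

For the induction on levels, it is convenient to allow spheres to be deleted. A *run* consists of sets of spheres $I_0\supset I_1\supset\cdots$ and points $x^0,x^1,\dots$, starting at the given $x^0$, with two properties. For each $t$, every cluster of $I_t$ at $x^t$ makes a step admissible at time $t$. The spheres outside $I_t$ do not move at that step.

**Lemma 5** *Suppose that Assumption A2 holds and $L_j\le\rho/100$. For every realization of the seeds, every run with $I_0\cap Y_j=\emptyset$ has the following properties.*

*(a) Each sphere of $I_0$ either is a background sphere that never moves, or has its whole trajectory in one zone of level less than $j$.*

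*(b) For all $t\ge0$, each cluster $C$ of $I_t$ at $x^t$ satisfies $f_C(x^t)\le L_je^{-t/L_j}$.*

*Proof* For $j=0$, the set $I_0$ contains only background spheres. Its clusters are singletons of energy zero, which do not move by (7).

Assume the statement for $j$. Suppose that $L_{j+1}\le\rho/100$, and consider a run with $I_0\cap Y_{j+1}=\emptyset$. We may assume $X_j\neq\emptyset$, since otherwise the induction hypothesis applies directly. Write

$$L=L_j,\qquad t_0=L^{2400},\qquad\lambda=L^2/t_0,\qquad h(z)=\min_{y\in X_j}d_j(z,y).$$

*Part 1: active and quiet spheres.* Let $A_{-1}=X_j$. For $t\ge0$, let $A_t$ be the union of the clusters of $I_t$ at $x^t$ that meet $A_{t-1}$. The spheres of $A_t$ are called *active* at time $t$. An active sphere stays active until it is deleted.

The sets $U_t=I_t\setminus A_t$ decrease, are unions of clusters of $I_t$, and are disjoint from $Y_j$. If each sphere is frozen as soon as it is outside $U_t$, they define a run, to which the induction hypothesis applies.

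Call sphere $i$ *quiet up to time $t$* if $c_i^0,\dots,c_i^t$ lie in one zone of level less than $j$, or if they coincide and $i$ is a background sphere. Every $i\in I_t\setminus A_{t-1}$ is quiet up to time $t$. For $t=0$ this holds because $i\notin Y_j$. For $t\ge1$ it follows from (a), because $i\in U_{t-1}$.

Let $z,z'$ be positions of two different spheres at times, possibly different, up to which they are quiet. Then

$$|z-z'|\le1+3\Delta\quad\Longrightarrow\quad h(z)=h(z').\tag{15}$$

Indeed, by the background clearance in Assumption A2, one of the two points lies in a zone of level less than $j$. The segment joining them then lies in the doubled zone.

*Part 2: activity spreads at bounded speed.* We claim that

$$h(c_i^t)\le3t+2\qquad(i\in A_t).\tag{16}$$

For $i\in A_t\cap A_{t-1}$, we have $h(c_i^t)\le3t$. This is trivial for $t=0$, and it follows by induction from $|s_i|\le\Delta$ for $t\ge1$. Any other sphere of $A_t$ is joined to one of these by a chain of neighbors whose members, except the last, are quiet up to time $t$. By (15), $h$ changes only on the last link, whose length is at most $3/2$. This proves (16).

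*Part 3: activity stops spreading if the motion is small.* For $t_1\ge t_0$, consider the following statement.

$H(t_1)$: for each sphere, the steps it makes while active at times $t_0\le t<t_1$ have total length at most $\Delta$.

The statement $H(t_0)$ is vacuous. We assume $H(t_1)$ and prove $H(t_1+1)$ in Parts 3–6. First we show that

$$h(c_i^t)\le3t_0+5\qquad(i\in A_t,\ t_0\le t\le t_1).\tag{17}$$

For a sphere that is active at some time in $[t_0,t_1]$, let $k_i$ be the first such time and $z_i=c_i^{k_i}$. By $H(t_1)$, the sphere stays within $\Delta$ of $z_i$ while active in this interval. So it suffices to prove $h(z_i)\le3t_0+4$. If $k_i=t_0$, then $h(z_i)\le3t_0+2$ by (16).

Order the spheres with $k_i>t_0$ by $k_i$, breaking ties by graph distance to $A_{k_i-1}\cap I_{k_i}$ in the neighbor graph of $I_{k_i}$. Such a sphere $i$ is quiet up to time $k_i$. At that time it has an active neighbor $i'$ that either has $k_{i'}=t_0$ or precedes $i$. In both cases $|z_i-z_{i'}|\le1+3\Delta$. In the first case, $h(z_i)\le3t_0+4$. In the second, $h(z_i)=h(z_{i'})$ by (15). Induction along the ordering proves (17).

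*Part 4: the size of the active clusters.* Let $t\le t_1$ and $\bar t=1+\min\{t,t_0\}$. By (16), (17), and Lemma 4, every active center at time $t$ is within $r_t=2L\bar t$ of $X_j$. Let $r=r_{t_0}$.

Join two points of $X_j$ if their distance is at most $2r+2$, and call the components *groups*. A connected set of at most $L^5+1$ points has diameter at most $L^5(2r+2)\le L^{2407}$. By (14), each group therefore has at most $L^5$ points, and diameter at most $L^{2407}$.

The $r$-neighborhoods of different groups are more than 2 apart. Hence, up to time $t_1$, each active cluster belongs to a single group, and an active sphere never changes its group. Fix a group, and let $A'_t$ be the corresponding part of $A_t$.

A cluster $C\subset A_t'$ is covered by at most $L^5$ balls of radius $r_t$, and its links have length less than 2. So

$$D_C\le1+L^5(2r_t+2)\le L^7\bar t\le\rho/100.\tag{18}$$

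Each sphere of $A'_t$ either is a seed of the group or was quiet up to its activation. Zones of level less than $j$ have diameter at most $L$, so the sphere started within $r_t+L$ of the group. By (14) and Assumption A2, a cube of side $1/2$ contains at most $1+\sum_{l\le j}L_l^5\le2L^5$ initial centers of $I_0$. Thus $\#A'_t$ is at most an absolute constant times $L^5(L\bar t)^3L^5$, and

$$\#A'_t\le L^{14}(t+1)^3.\tag{19}$$

*Part 5: decay of the active energy.* Let $F_t=f_{A'_t}(x^t)$. Since $\varphi\le1$ and all initial centers lie in $\Omega$, we have $F_0\le L^{28}$.

For $t<t_1$, the set $A'_{t+1}$ is contained in the union of $A'_t$ and at most $\#A'_{t+1}$ clusters of $U_t$. By (4), (7), (19), and the induction hypothesis (b),

$$F_{t+1}\le f_{A'_t}(x^{t+1})+\beta_t,\qquad\beta_t=L^{15}(t+2)^3e^{-t/L}.\tag{20}$$

The sum $\sum_{t\ge0}\beta_te^{t/(2L)}$ is at most an absolute constant times $L^{19}$. Hence

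$$F_0+2\sum_{t\ge0}\beta_te^{t/(2L)}\le L^{29}-1.\tag{21}$$

As $f_{A'_t}(x^{t+1})\le F_t$, it follows that $1+F_t\le L^{29}$ for $t\le t_1$. By (8) and (18), each cluster in $A_t'$ then loses a fraction of its energy that is at least

$$\kappa\,L^{-116}\,(2L^7t_0)^{-14/15}\,L^{-28}\ \ge\ \frac\kappa2\,\frac{L^9}{t_0}\ \ge\ \lambda,$$

where we used $t_0^{1/15}=L^{160}$. So (20) gives $F_{t+1}\le e^{-\lambda}F_t+\beta_t$. Since $\lambda\le1/(2L)$, iterating this inequality and using (21) yields

$$F_t\le L^{29}e^{-\lambda t}\qquad(t\le t_1).\tag{22}$$

*Part 6: the late motion is small.* By (7), (19), and (22), the steps that a sphere makes while active at times $t_0\le t\le t_1$ have total length at most

$$\kappa^{-1}L^{22}\sum_{t\ge t_0}(t+1)^5e^{-\lambda t/4}\ \le\ \kappa^{-1}L^{22}e^{-L^2/8}\sum_{t\ge0}(t+1)^5e^{-\lambda t/8}.$$

The last sum is at most an absolute constant times $\lambda^{-6}$, which is a fixed power of $L$. The whole expression is therefore at most $\Delta$ when $L_0$ is large. This proves $H(t_1+1)$. Consequently, Parts 4 and 5 hold at all times.

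*Part 7: conclusion.* Property (b) for $j+1$ follows from (22) for active clusters, and from the induction hypothesis for the others. A sphere that is never active satisfies (a) by the induction hypothesis. Any other sphere stays within $r+L$ of its group before, during, and after its activity. Since $r+L+L^{2407}\le\Lambda_j$, its trajectory lies in a zone of level $j$. □

It remains to show that high levels are unlikely. Let $\mu=L_0^{-3}\exp(-L_0^{1/K})$.

**Lemma 6** *Suppose that Assumption A2 holds with $\rho\ge2$ and $n\le\mu\rho^3$. Then, for all $j\ge0$,*

$$\Pr(Y_j\ne\emptyset)\le2\rho^3\exp(-L_j^{1/K}).$$

*Proof* Apply the construction of the levels to a Poisson process of intensity $\mu$ on $\mathbb R^3$, obtaining sets $\tilde Y_j$. Let $p_j$ be the probability that $\tilde Y_j$ meets a given cube of side $L_j$. This event depends only on the process within distance $L_1+\dots+L_j\le2L_j$ of the cube. We claim that $p_j\le\exp(-L_j^{1/K})$. For $j=0$, this follows from the choice of $\mu$.

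Assume the claim for $j$, and write $L=L_j$. Suppose that $\tilde Y_{j+1}$ meets a cube of side $L_{j+1}$. Then the concentric cube of side $3L_{j+1}$ contains more than $L^5$ points of $\tilde Y_j$. Divide it into $M\le L^{3K}$ cubes of side $L$. Either one of them contains more than $L^{7/2}$ Poisson points, or more than $L^{3/2}$ of them meet $\tilde Y_j$.

By the exponential Markov inequality, the first event has probability at most $M\exp(2L^3-L^{7/2})\le Me^{-L^3}$. In the second event, sorting the cubes by their coordinates modulo 6 gives $L$ cubes that meet $\tilde Y_j$ and are at mutual distance at least $5L$. The events associated with such cubes are independent. Since $Mp_j\le e^{-2}$ for large $L_0$,

$$p_{j+1}\le Me^{-L^3}+(Mp_j)^L\le e^{-L}=\exp(-L_{j+1}^{1/K}).$$

This proves the claim.

We may assume $n\ge1$. The number of Poisson points in $\Omega$ has mean at least $4n$. By Chebyshev's inequality, it is at least $n$ with probability at least $1/2$. Conditionally on this event, $n$ of these points chosen at random are independent and uniform in $\Omega$. The set $Y_j$ can only grow when points are added to $Y_0$, and $\Omega$ is covered by at most $\rho^3$ cubes of side $L_j$. Hence $\Pr(Y_j\ne\emptyset)\le2\rho^3p_j$. □

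### 3.3 Convergence to a global minimizer

**Theorem 1** *There is an absolute constant $a$ with the following property. For every $\Delta\in(0,1/4]$ and $\kappa\in(0,1]$, there exist $\mu>0$ and $\rho_0$ such that the following holds for $f$ given by (1) with (2) or (3). Suppose that $\rho\ge\rho_0$, that Assumption A2 holds with $n\le\mu\rho^3$, and that $\log\rho\le u\le\rho^{1/a}$. Then, with probability at least $1-e^{-u}$, every sequence that starts at $x^0$ and satisfies Assumption A1 converges to a point $x^*$ with $f(x^*)=0$, and*

$$f(x^t)\le Nu^a\exp(-t/u^a),\qquad|c_i^t-c_i^0|\le u^a\qquad\text{for all }t\text{ and }i.\tag{23}$$

*Proof* Let $a=3K^2$, and let $j$ be the smallest index with $L_j^{1/K}\ge5u$. If $\rho_0$ is large, then $j\ge1$ and

$$L_j=L_{j-1}^K\le(5u)^{K^2}\le u^{2K^2}\le\min\{u^a,\rho/100\}.$$

By Lemma 6, $Y_j$ is empty except with probability at most $2\rho^3e^{-5u}\le e^{-u}$.

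When $Y_j$ is empty, Lemma 5 applies to every sequence satisfying Assumption A1, with $I_t=\{1,\dots,N\}$. There are at most $N$ clusters, and zones of level less than $j$ have diameter at most $L_j$. This gives (23). By (7) and (23), the steps are summable. So the sequence converges, and $f$ vanishes at the limit. □

**Theorem 2** *Let $f$ be given by (1)–(2). For every choice of $\Delta$, $\sigma$, and $\theta$ in Algorithm 2.1, there exist $\mu>0$ and $\rho_0$ such that the following holds. Suppose that $\rho\ge\rho_0$, that Assumption A2 holds with $n\le\mu\rho^3$, and that $\log\rho\le u\le\rho^{1/a}$. Then, with probability at least $1-e^{-u}$, Algorithm 2.1 converges to a packing and, for every $\epsilon\in(0,1)$, it performs at most*

$$t_\epsilon=\big\lceil u^a\log(Nu^a/\epsilon)\big\rceil\tag{24}$$

*iterations to produce an iterate with $f(x^t)\le\epsilon$.*

*Proof* Combine Lemma 3 and Theorem 1. □

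At a fixed volume fraction, $\rho$ is of order $N^{1/3}$. Taking $u=\log N$ gives $(\log N)^{O(1)}\log(N/\epsilon)$ iterations with probability at least $1-1/N$. Taking $u=\rho^{1/a}$ shows that convergence to a packing fails with probability at most $\exp(-\rho^{1/a})$.

With an empty background, the theorem covers fully random starts at any fixed volume fraction below $\mu/8$. With a face-centered cubic background, the total volume fraction can be any number below $(\pi/\sqrt{18})(1+3\Delta)^{-3}$, with a small but fixed proportion of the spheres placed at random. For $\Delta=1/10$, this range includes 0.3.

## 4 A different rule for computing the step

In this section, $f$ is the harmonic energy given by (1) and (3). We show that Theorem 1 also covers a gradient method that uses neither clusters nor reference steps. The method bounds the displacement of each sphere, and tightens the bound on a fixed schedule.

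Let $y_{ij}=(1-|c_i-c_j|)_+$ and $e_{ij}=(c_i-c_j)/|c_i-c_j|$. If $c_i=c_j$ and $i<j$, set $e_{ij}=-e_{ji}=e^*$, where $e^*$ is a fixed unit vector. Define

$$g_i=\nabla\psi(c_i)-2\sum_{j\ne i}y_{ij}e_{ij}.$$

This is the partial gradient of $f$ when the centers are distinct.

**Algorithm 4.1: Clipped gradient method**

**Input.** $x^0\in\mathbb R^{3N}$ and $\Delta\in(0,1/4]$. Set $x\leftarrow x^0$ and $t\leftarrow0$.

**Step 1.** Set $M=(t+1)^4$ and $\eta=\Delta/M$.

**Step 2.** Repeat the following iteration $M$ times. For all $i$ simultaneously, compute $w_i=1+2\,\#\{j\ne i:|c_i-c_j|\le1+2\eta\}$ and set

$$c_i\leftarrow c_i-\frac{g_i}{\max\{2w_i,\ |g_i|/\eta\}}.$$

**Step 3.** Set $x^{t+1}=x$ and $t\leftarrow t+1$, and go to Step 1.

**Lemma 7** *The sequence $\{x^t\}$ generated by Algorithm 4.1 satisfies Assumption A1, with $\kappa$ depending only on $\Delta$.*

*Proof* Let $C$ be a cluster at $x^t$, with $E=f_C(x^t)$ and $D=D_C$. During Step 2, each center moves at most $\Delta$. Before any of its iterations, each center has moved at most $\Delta-\eta$. So $C$ evolves independently of the other spheres, and its diameter remains at most $D$.

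We have $|c_i-c_j+v|\ge|c_i-c_j|+e_{ij}\cdot v$ for every $v$. Moreover, $y\mapsto y_+^2$ and $\psi$ have 2-Lipschitz derivatives. Hence, if $|s_i|\le\eta$ for all $i$,

$$f_C(x+s)\le f_C(x)+\sum_{i\in C}\big(g_i\cdot s_i+w_i|s_i|^2\big).\tag{25}$$

Each iteration minimizes the right-hand side subject to $|s_i|\le\eta$. Since $|g_i|\ge2w_i|s_i|$, it decreases $f_C$ by at least $\sum_{i\in C}|s_i|^2$. By the Cauchy–Schwarz inequality, the total displacement of a sphere in Step 2 is at most $\min\{\Delta,\sqrt{ME}\}\le(t+1)^2E^{1/4}$. This proves (7).

Now suppose that $D\le\rho/100$. At the current point, let $S=\sum_{i\in C}|g_i|$ and $y_i=(|c_i|-\rho)_+$, and define $o$ and $\nu$ as in Sect. 2. By Lemma 1(ii), every field with $|v_i|\le1$ satisfies

$$3S\ge-\sum_ig_i\cdot(v_i+2\nu)\ge2\sum_{i<j}y_{ij}\,e_{ij}\cdot(v_i-v_j)+1.6\sum_iy_i,\tag{26}$$

where all indices range over $C$. The zero field gives $\sum_iy_i\le2S$. The field $v_i=(c_i-c_o)/D$ gives $\sum_{i<j}y_{ij}|c_i-c_j|\le1.5DS$.

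Next, given $k<l$, put $e=e_{kl}$, and let $v_i=e$ on a set $J$ and $v_i=0$ elsewhere. If $c_k\ne c_l$, take $J=\{i:e\cdot c_i\ge e\cdot c_k\}$. Otherwise take $J=\{i:e\cdot c_i>e\cdot c_k\}\cup\{i\le k:c_i=c_k\}$. In both cases $k\in J$, $l\notin J$, and all terms on the right of (26) are nonnegative. Hence $y_{kl}\le1.5S$.

If $S<1/3$, all distances in $C$ exceed $1/2$, and the three bounds give

$$f_C(x)\le(1.5S)(3DS)+4S^2\le9DS^2.$$

In every case, therefore, $9S^2\ge\min\{1,f_C(x)\}/D$.

By Lemma 1(i), $w=\sum_{i\in C}w_i\lesssim D^3(1+E)$. By (25), one iteration decreases $f_C$ by at least

$$\max_{0\le\tau\le\eta}(\tau S-\tau^2w)\ge\min\{\eta S/2,\ S^2/(4w)\}.$$

If $f_C$ falls below $E/2$ during Step 2, then (8) holds for any $\kappa\le1/2$. Otherwise, the $M$ iterations together produce a decrease

$$\gtrsim\frac{\min\{1,E\}}{1+E}\,\min\{D^{-1/2},\ MD^{-4}\}.$$

Since $M=(t+1)^4$, this implies (8). □

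**Theorem 3** *Let $f$ be given by (1) and (3). For every $\Delta\in(0,1/4]$, there exist $\mu>0$ and $\rho_0$ such that the following holds. Suppose that $\rho\ge\rho_0$, that Assumption A2 holds with $n\le\mu\rho^3$, and that $\log\rho\le u\le\rho^{1/a}$. Then, with probability at least $1-e^{-u}$, the sequence $\{x^t\}$ of Algorithm 4.1 converges to a packing and, for every $\epsilon\in(0,1)$, it reaches $f\le\epsilon$ within $t_\epsilon^5$ gradient evaluations, where $t_\epsilon$ is given by (24).*

*Proof* Apply Lemma 7 and Theorem 1. Computing $x^t$ takes $1^4+\dots+t^4\le t^5$ gradient evaluations. □

## 5 Non-global local minimizers

A common way to prove global convergence of a local method is to show that all local minimizers are global. The next result rules out this explanation of Theorem 2.

**Theorem 4** *Let $f$ be given by (1)–(2), and let $0<\alpha<\pi/\sqrt{18}$. There are arbitrarily large $R$ such that, with $N=\lfloor\alpha(2R)^3\rfloor$, the minimum of $f$ is zero and $f$ has a local minimizer with positive value.*

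*Proof* For an integer $q$ and $\rho\ge1$, let $V_q(\rho)$ be the minimum energy of $q$ spheres subject to $|c_i|^2\ge\rho^2-1/4$ for all $i$. Rescaling the centers by $(\rho^2-1/4)^{1/2}$ makes the feasible set independent of $\rho$, and the energy is coercive, locally uniformly in $\rho$. So the minimum is attained and $V_q$ is continuous. It vanishes for large $\rho$.

Given $\rho_1\ge1$, choose $q$ so large that $V_q(\rho_1)>0$. By continuity, there is $\rho\ge\rho_1$ with $0<V_q(\rho)<4^{-4}$. At every minimizer, all residuals are then smaller than $1/4$:

$$|c_j|^2<\rho^2+1/4,\qquad|c_i-c_j|^2>3/4\quad(i\ne j).$$

In particular, $q=O(\rho^2)$.

If $|c_i|^2=\rho^2-1/4$, then for all $j\ne i$,

$$2c_i\cdot(c_i-c_j)=|c_i-c_j|^2+|c_i|^2-|c_j|^2>1/4.$$

Moving $c_i$ slightly outwards along its radius therefore increases all its distances to the other centers and keeps it in $\Omega$. The result is again a minimizer. Repeating this operation gives a minimizer at which no constraint is active. It is an unconstrained local minimizer of the energy of the $q$ spheres.

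For large $\rho_1$, we have $q\le N$, and a face-centered cubic lattice with minimal distance 1 has at least $N$ points in $B(0,\rho-2)$. This shows that $\min f=0$. Add $N-q$ of these points to the configuration just constructed. The new terms of $f$ are nonnegative and vanish at the resulting point. It is therefore a local minimizer of $f$, with value $V_q(\rho)>0$. □

## 6 Conclusions

We proved that a third-order method with fourth-order regularization and bounded steps solves the packing problem of [2] globally, with high probability, when the randomly placed spheres have a sufficiently small density that is independent of $N$. At fixed density, the number of iterations is polylogarithmic in $N$ and logarithmic in $1/\epsilon$, even though non-global local minimizers can exist. The same argument establishes an unjammed phase for harmonic spheres under a clipped gradient method.

The constants were not optimized and have no practical meaning. Two questions remain open. The first is whether the result holds for fully random starts at a realistic density, such as 0.3. The second is whether it holds for unclipped gradient descent, or for the $\ell_4$-regularized method exactly as implemented in [2]. For these methods, we have not been able to prove an inequality like (8) with an exponent smaller than one.
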